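\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\vzero}{\mathbf 0}
\newcommand{\Int}[2]{[#1\!:\!#2]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Least Eigenvalue Formula\\ for Saddles of Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the strict saddles of the matrix factorization objective $\frac12\|X-WS\|_F^2$. Valavi, Liu and Ramadge found the least eigenvalue of the Hessian at every strict saddle on the balanced manifold $W^TW=SS^T$, and deduced that these eigenvalues have a common negative upper bound. We give a short proof of their theorem that does not put the factors in any normal form. At a critical point, each singular pair of the residual determines an invariant subspace of the Hessian, and these subspaces carry all of its negative eigenvalues. On the balanced manifold the eigenvalues can then be read off. One argument covers all ranks and all multiplicities of singular values. It also gives the least eigenvalue at canonical points and the failure of a uniform bound over all strict saddles. As by-products, we obtain the best uniform constant on the balanced manifold and a uniform bound for every fixed value of $W^TW-SS^T$.
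\end{abstract}

\section{Introduction}

Approximating a data matrix by a product of two factors underlies principal component analysis and the training of linear neural networks. The problem is not convex, so the behavior of gradient methods depends on its saddle points, and in particular on how much negative curvature they have.

Baldi and Hornik \cite{BH} showed that a linear network with one hidden layer has no critical points other than global minima and saddles. Ge et al.\ \cite{Ge} and Jin et al.\ \cite{Jin} bound the time that noisy gradient methods need to leave a saddle in terms of the negative curvature there. Zhu et al.\ \cite{Zhu} establish such curvature for matrix factorization with a regularizer that balances the two factors. Arora et al.\ \cite{Arora} and Du et al.\ \cite{Du} show that gradient flow preserves balance without a regularizer.

Valavi, Liu and Ramadge \cite{VLR} determine the curvature exactly. They compute the least eigenvalue of the Hessian at certain canonical saddles and show that over all strict saddles it comes arbitrarily close to zero. Their main result \cite[Theorem 4.3 and Corollary 4.2]{VLR} gives its value at every balanced strict saddle, and hence a uniform negative bound over these points. Theirs is the only proof of the full result that we know. It reduces each critical point to a canonical one under the general linear group, lists all eigenvalues at the canonical points, decides which orbits contain a balanced point, and carries the number of negative eigenvalues along the orbit by Sylvester's law of inertia.

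Shorter arguments are known for parts of this picture. Ha et al.\ \cite[proof of Theorem 1]{Ha} test the Hessian on a pair of rank-one matrices built from the top singular vectors of the gradient, which in our setting is the residual. At a balanced point of full rank their direction gives the correct upper bound on the least eigenvalue, although a test direction cannot give the matching lower bound. Josz and Ouyang \cite[\S A.5]{JO} also use these singular vectors, together with the splitting of singular values that we reprove as Lemma~\ref{lem:split}, to show that second-order stationary points are global minima. Pashakhanloo and Zavatone-Veth \cite[Appendix B]{PZ} separate the Hessian of a linear autoencoder, at explicitly parametrized solutions, into parts inside and outside the learned subspace. Their second part has a block pattern like the one below.

This paper proves the theorem of \cite{VLR} from one observation. The rank-one pairs that serve as test directions in \cite{Ha}, and as eigenvectors in \cite{VLR}, lie in small subspaces that are invariant under the Hessian at \emph{every} critical point. Orthogonal to these subspaces, the second derivative is a square. So we need no orbits, no canonical form, no inertia count and no division into cases by rank. The whole proof of the formula consists of Lemma~\ref{lem:split}, Lemma~\ref{lem:blocks} and the few lines under Theorem~\ref{thm:main}. The same two lemmas give the results of \cite{VLR} on unbalanced saddles (Theorems~\ref{thm:canon} and~\ref{thm:nobound}) and an extension to arbitrary imbalance (Appendix~\ref{app}).

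\section{Preliminaries}

We write $\Int 1k$ for $\{1,\dots,k\}$, $\ip AB$ for the trace inner product, $\|A\|_F$ for the Frobenius norm and $\|A\|_2$ for the largest singular value. Eigenvalues and singular values are counted with multiplicity. A critical point is a \emph{strict saddle} if the Hessian there has a negative eigenvalue.

\subsection{Basic Matrix Factorization}

Fix a nonzero $X\in\R^{m\times n}$ of rank $r$ and any $k\ge1$. Give $\cX=\R^{m\times k}\times\R^{k\times n}$ the sum of the two trace inner products, and set
\[
J(W,S)=\tfrac12\|X-WS\|_F^2,\qquad E=WS-X .
\]
The gradient is $\nabla J(W,S)=(ES^T,W^TE)$, so $(W,S)$ is critical exactly when
\begin{equation}\label{eq:crit}
ES^T=\vzero\quad\text{and}\quad W^TE=\vzero .
\end{equation}
Differentiating again gives the Hessian, a self-adjoint map on $\cX$, and its quadratic form:
\begin{align}
\nabla^2J(W,S)[(G,H)]&=\big((GS+WH)S^T+EH^T,\ \ W^T(GS+WH)+G^TE\big),\label{eq:hess}\\
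D^2J(W,S)[(G,H)]&=\|GS+WH\|_F^2+2\ip{G^TE}{H}.\label{eq:form}
\end{align}
Throughout, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $X$ and $\lambda_1\ge\lambda_2\ge\cdots$ are those of $WS$. Both sequences are continued indefinitely by zeros. In particular, $\lambda_j=0$ for $j>k$.

\section{The Landscape at a Critical Point}

We use \eqref{eq:crit} twice: first to find the singular values of the residual $E$, then to locate the negative eigenvalues of the Hessian.

\subsection{The Singular Values of the Residual}

\begin{lemma}\label{lem:split}
For a critical point $(W,S)$, the following hold:

(a) The nonzero singular values of $X$ are those of $WS$ together with those of $E$. In particular, $\lambda_j\le\sigma_j$ for all $j$.

(b) $(W,S)$ is a global minimum if and only if $\lambda_j=\sigma_j$ for all $j\in\Int1k$.

(c) Otherwise, let $p\in\Int1k$ be the least index with $\lambda_p<\sigma_p$. Then $\|E\|_2=\sigma_p>\lambda_k$.
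\end{lemma}

\begin{proof}
(a) By \eqref{eq:crit}, $WS$ and $E$ have orthogonal column spaces and orthogonal row spaces. So compact SVDs of $WS$ and $-E$ add up to a compact SVD of $X$.

(b) By (a), every critical point has $2J=\sum_j\sigma_j^2-\sum_{j\le k}\lambda_j^2\ge\sum_{j>k}\sigma_j^2$, with equality exactly under the stated condition. The matrices of rank at most $k$ form a closed set, so $J$ has a minimizer, and this is a critical point. Hence the lower bound holds on all of $\cX$. A truncated SVD of $X$ attains it.

(c) Delete the common values $\sigma_j=\lambda_j$, $j<p$, from both sides of (a) and compare the largest values that remain. This gives $\sigma_p=\max\{\lambda_p,\|E\|_2\}$. Now use $\sigma_p>\lambda_p\ge\lambda_k$.
\end{proof}

From now on, $p$ denotes the index in part (c).

\subsection{The Negative Eigenvalues of the Hessian}

Given $(W,S)$ and $t\ge0$, define the symmetric $2k\times2k$ matrix
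\[
M(t)=\begin{bmatrix}SS^T&tI_k\\ tI_k&W^TW\end{bmatrix}.
\]

\begin{lemma}\label{lem:blocks}
Let $(W,S)$ be a critical point and $E=\sum_i\epsilon_iu_iv_i^T$, $\epsilon_i>0$, a compact SVD. The negative eigenvalues of $\nabla^2J(W,S)$ are exactly the negative eigenvalues of the matrices $M(\epsilon_i)$.
\end{lemma}

\begin{proof}
By \eqref{eq:crit}, $W^Tu_i=\vzero$ and $Sv_i=\vzero$. So for all $g,h\in\R^k$, \eqref{eq:hess} gives
\[
\nabla^2J(W,S)[(u_ig^T,\ hv_i^T)]=\big(u_i(SS^Tg+\epsilon_ih)^T,\ \ (\epsilon_ig+W^TWh)v_i^T\big).
\]
Thus the mutually orthogonal subspaces $\cV_i=\{(u_ig^T,hv_i^T)\colon g,h\in\R^k\}$ are invariant, and on $\cV_i$ the Hessian has matrix $M(\epsilon_i)$. By self-adjointness, the orthogonal complement of their sum is also invariant. If $(G,H)$ lies in this complement, then $G^Tu_i=\vzero$ for every $i$. Hence $G^TE=\vzero$, and \eqref{eq:form} equals $\|GS+WH\|_F^2\ge0$. So the complement contributes no negative eigenvalue.
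\end{proof}

\subsection{The Canonical Points}

As a first application we recover the formulas of \cite{VLR} at canonical points. They are not used later.

Suppose $m\le n$ and $0\le q\le\min\{k,m\}$. Select $q$ of the $m$ terms in a full SVD of $X$, zero singular values being allowed, and write their sum as $\bar U\Lambda\bar V^T$ with $\Lambda=\diag(\lambda_1,\dots,\lambda_q)$. Let the columns of $V_0$ be an orthonormal basis of the null space of $X$, and let $C_0\in\R^{(n-r)\times(k-q)}$. The associated canonical point is
\[
W_c=\begin{bmatrix}\bar U&\vzero\end{bmatrix},\qquad
S_c=\begin{bmatrix}\Lambda\bar V^T\\ C_0^TV_0^T\end{bmatrix}.
\]
Here $-E$ is the sum of the unselected terms, and every term of the SVD annihilates $V_0$. So \eqref{eq:crit} holds, $W_c^TW_c=\diag(I_q,\vzero)$, and $S_cS_c^T=\diag(\Lambda^2,C_0^TC_0)$. Let $\omega_1\ge\dots\ge\omega_{k-q}$ be the eigenvalues of $C_0^TC_0$.

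\begin{theorem}[{\cite[Theorems 3.2(d) and 3.3]{VLR}}]\label{thm:canon}
If $(W_c,S_c)$ is not a global minimum, then it is a strict saddle and $\lmin(\nabla^2J(W_c,S_c))$ equals
\begin{equation}\label{eq:canon}
\min\Big\{\tfrac{\lambda_q^2+1}{2}-\sqrt{\sigma_p^2+\big(\tfrac{\lambda_q^2-1}{2}\big)^2},\ \ \
\tfrac{\omega_{k-q}}{2}-\sqrt{\sigma_p^2+\big(\tfrac{\omega_{k-q}}{2}\big)^2}\Big\}.
\end{equation}
The first entry is omitted if $q=0$, and the second if $q=k$.
\end{theorem}

\begin{proof}
One orthonormal basis diagonalizes both $S_cS_c^T$ and $W_c^TW_c$. In this basis $M(t)$ splits into blocks $\big[\begin{smallmatrix}a&t\\ t&b\end{smallmatrix}\big]$ with $(a,b)=(\lambda_j^2,1)$, $j\le q$, or $(a,b)=(\omega_j,0)$, $j\le k-q$. The smaller eigenvalue of a block is $\frac{a+b}2-\sqrt{t^2+(\frac{a-b}2)^2}$, which is nondecreasing in $a$ and decreasing in $t$. Since $\max_i\epsilon_i=\sigma_p$, the least eigenvalue of the matrices $M(\epsilon_i)$ is \eqref{eq:canon}. If $q<k$, the second entry is negative. If $q=k$, the first is negative, because its block has determinant $\lambda_k^2-\sigma_p^2<0$. Now apply Lemma~\ref{lem:blocks}.
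\end{proof}

In \cite{VLR} a point is called \emph{maximal} if $\lambda_j=\sigma_j$ for all $j\le q$. For a maximal point with $q<\min\{k,r\}$ we have $p=q+1$ and $\lambda_q\ge\sigma_p$, so only the second entry of \eqref{eq:canon} is negative. All other maximal points are global minima by Lemma~\ref{lem:split}(b). This includes those with $r\le q<\min\{k,m\}$, which should be excepted from the strict saddles in \cite[Theorem 3.3(c)]{VLR}.

\section{Negative Upper Bounds Over Strict Saddles}

We begin with the reason that some restriction on the factors is needed: rescaling them can make the negative curvature as small as we like.

\begin{theorem}[{\cite[Theorem 4.1]{VLR}}]\label{thm:nobound}
Let $(W,S)$ be a strict saddle with $\rank(W)=k$. Then $(aW,a^{-1}S)$ is a strict saddle for every $a>0$, and $\lmin(\nabla^2J(aW,a^{-1}S))\to0$ as $a\to\infty$.
\end{theorem}

\begin{proof}
The rescaling is an invertible linear map that preserves $E$ and $J$, so it preserves strict saddles. Let $w=\lmin(W^TW)>0$. At the rescaled point, the quadratic form of $M(\epsilon_i)$ on a unit vector $(g,h)$ is at least $a^2w\|h\|^2-2\epsilon_i\|h\|\ge-\epsilon_i^2/(a^2w)$. Now apply Lemma~\ref{lem:blocks}.
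\end{proof}

\subsection{The Least Eigenvalue and a Uniform Bound on $\cM_\vzero$}

For a symmetric $C\in\R^{k\times k}$, let $\cM_C=\{(W,S)\colon W^TW-SS^T=C\}$. Gradient flow satisfies $W^T\dot W=-W^TES^T=\dot SS^T$, so it leaves each $\cM_C$ invariant \cite{Arora,Du}. The main theorem concerns the balanced manifold $\cM_\vzero$.

\begin{theorem}[{\cite[Theorem 4.3]{VLR}}]\label{thm:main}
Let $(W,S)$ be any critical point in $\cM_\vzero$.

(a) If $\lambda_j=\sigma_j$ for all $j\in\Int1k$, then $(W,S)$ is a global minimum.

(b) Otherwise $(W,S)$ is a strict saddle and, with $p$ the least index for which $\lambda_p<\sigma_p$,
\[
\lmin(\nabla^2J(W,S))=\lambda_k-\|E\|_2=-(\sigma_p-\lambda_k).
\]
\end{theorem}

\begin{proof}
(a) This is Lemma~\ref{lem:split}(b).

(b) Let $B=W^TW=SS^T$. Then $(WS)(WS)^T=WBW^T=(WW^T)^2$, and $WW^T$ has the same nonzero eigenvalues as $B$. So the eigenvalues of $B$ are $\lambda_1,\dots,\lambda_k$. If $z_1,\dots,z_k$ is a corresponding eigenbasis, the vectors $(z_j,\pm z_j)$ form an eigenbasis of $M(\epsilon_i)$, with eigenvalues $\lambda_j\pm\epsilon_i$. The least of these over all $i$ and $j$ is $\lambda_k-\|E\|_2$. By Lemma~\ref{lem:split}(c) it equals $\lambda_k-\sigma_p<0$, and by Lemma~\ref{lem:blocks} it is the least eigenvalue of the Hessian.
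\end{proof}

The statement in \cite{VLR} is divided into cases by $q=\rank(WS)\le\min\{k,r\}$ and by maximality. Each case follows by substitution:
\begin{center}
\begin{tabular}{lll}
 & maximal & not maximal\\ \hline
$q=\min\{k,r\}$ & global minimum & $\lmin=-(\sigma_p-\lambda_k)$\\
$q<\min\{k,r\}$, so $\lambda_k=0$ & $p=q+1$, $\lmin=-\sigma_{q+1}$ & $\lmin=-\sigma_p$
\end{tabular}
\end{center}

The uniform bound \cite[Corollary 4.2]{VLR} is now immediate, because $\sigma_p$ and $\lambda_k$ both belong to the finite set $\{\sigma_1,\dots,\sigma_r,0\}$. With a few more lines we can identify the best constant. Let
\[
\Delta=\min\{\sigma_i-\sigma_j\colon\ i\le k<j,\ \sigma_i>\sigma_j\}>0 .
\]

\begin{corollary}\label{cor:uniform}
Every strict saddle in $\cM_\vzero$ satisfies $\lmin(\nabla^2J(W,S))\le-\Delta$, and equality holds for at least one of them.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:split}, the $k+1$ numbers $\|E\|_2,\lambda_1,\dots,\lambda_k$ occur at distinct positions in the sequence $(\sigma_j)$, and $\lambda_k$ is the least of them. So $\lambda_k=\sigma_j$ for some $j>k$. Since $p\le k$, we get $\sigma_p-\lambda_k\ge\Delta$.

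For equality, let $i,j$ attain $\Delta$. Let $\bar U\Lambda\bar V^T$ be the sum of the nonzero terms of an SVD of $X$ with index in $(\Int1k\setminus\{i\})\cup\{j\}$. Pad $\bar U\Lambda^{1/2}$ and $\bar V\Lambda^{1/2}$ with zero columns to obtain $W$ and $S^T$. This is a critical point in $\cM_\vzero$ with $\|E\|_2=\sigma_i$ and $\lambda_k=\sigma_j$. It is not a global minimum, since $\sigma_i$ has been exchanged for a smaller value. Theorem~\ref{thm:main} gives $\lmin=-\Delta$.
\end{proof}

For example, $\Delta=\sigma_k-\sigma_{k+1}$ whenever this gap is positive, however close the other singular values are to each other. If $k\ge r$, then $\Delta=\sigma_r$.

\section{Conclusion}

At a critical point of matrix factorization, the negative eigenvalues of the Hessian depend only on $W^TW$, $SS^T$ and the singular values of the residual. When the factors are balanced, they are the negative numbers among the differences $\lambda_j-\epsilon_i$, and the theorem of Valavi, Liu and Ramadge follows. The proof is short because it needs only the sign of the Hessian outside the subspaces $\cV_i$. For the same reason it does not list the nonnegative eigenvalues, which \cite{VLR} also computes at canonical points.

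\appendix

\section{The Manifolds $\cM_C$}\label{app}

The conclusion of \cite{VLR} suggests that the bound should weaken only gradually away from $\cM_\vzero$. Lemma~\ref{lem:blocks} lets us make this precise. Nothing above depends on this appendix.

\begin{theorem}\label{thm:MC}
Let $(W,S)\in\cM_C$ be a critical point that is not a global minimum, and let $\kappa=\|C\|_2/2$. Then
\[
\lmin(\nabla^2J(W,S))\le\sqrt{\lambda_k^2+\kappa^2}-\sqrt{\sigma_p^2+\kappa^2}<0,
\]
with equality in the first inequality if $C$ is a multiple of $I_k$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $\kappa>0$. Put $\mu(t)=\lmin(M(t))$, and write $\lambda_k=\kappa\sinh\eta$ and $\sigma_p=\kappa\sinh\theta$ with $0\le\eta<\theta$.

Step (i). The matrix $SS^TW^TW$ has the same nonzero eigenvalues as $(WS)(WS)^T$, so its eigenvalues are $\lambda_1^2,\dots,\lambda_k^2$. The off-diagonal blocks of $M(t)$ are scalar, so $\det M(t)=\det(SS^TW^TW-t^2I)$. Hence $M(\lambda_k)$ is singular and $\mu(\lambda_k)\le0$.

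Step (ii). Let $N=(W^TW+SS^T)/2$. The orthogonal substitution $(g,h)=(y-x,\,y+x)/\sqrt2$ turns $M(t)$ into
\begin{equation}\label{eq:rot}
\begin{bmatrix}N-tI&C/2\\ C/2&N+tI\end{bmatrix}.
\end{equation}
Set $c=\mu(\sigma_p)+\kappa\cosh\theta$ and
\[
P(\alpha,\beta)=\begin{bmatrix}\alpha(N-cI)+\kappa I&C/2\\ C/2&\beta(N-cI)+\kappa I\end{bmatrix}.
\]
In \eqref{eq:rot} take $t=\kappa\sinh\tau$, add $(\kappa\cosh\tau-c)I$, and multiply on both sides by $\diag(e^{\tau/2}I,e^{-\tau/2}I)$. The result is $P(e^\tau,e^{-\tau})$. Therefore
\begin{equation}\label{eq:equiv}
P(e^\tau,e^{-\tau})\succeq\vzero\quad\Longleftrightarrow\quad\mu(\kappa\sinh\tau)+\kappa\cosh\tau\ge c .
\end{equation}

Step (iii). The set $\{(\alpha,\beta)\colon P(\alpha,\beta)\succeq\vzero\}$ is convex. It contains $(0,0)$ because $\|C/2\|_2=\kappa$. It contains $(e^\theta,e^{-\theta})$ by \eqref{eq:equiv}, and hence $(e^{-\theta},e^\theta)$ by exchanging the blocks. Now
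\[
(e^\eta,e^{-\eta})=\frac{\sinh(\theta+\eta)}{\sinh2\theta}\,(e^\theta,e^{-\theta})+\frac{\sinh(\theta-\eta)}{\sinh2\theta}\,(e^{-\theta},e^\theta),
\]
and the two weights are nonnegative with sum $\cosh\eta/\cosh\theta<1$. So the set contains $(e^\eta,e^{-\eta})$. By \eqref{eq:equiv} and Step (i), $c\le\kappa\cosh\eta$. That is, $\mu(\sigma_p)\le\kappa\cosh\eta-\kappa\cosh\theta<0$. Since $\sigma_p=\|E\|_2$, Lemma~\ref{lem:blocks} gives the stated bound.

Step (iv). If $C=\pm2\kappa I$, then $SS^TW^TW=N^2-\kappa^2I$ and $N\succeq\vzero$. So $N$ has eigenvalues $\sqrt{\lambda_j^2+\kappa^2}$, and \eqref{eq:rot} has eigenvalues $\sqrt{\lambda_j^2+\kappa^2}\pm\sqrt{t^2+\kappa^2}$, $j\in\Int1k$. Equality follows from Lemma~\ref{lem:blocks}.
\end{proof}

The pair $(\lambda_k,\sigma_p)$ takes finitely many values, so the strict saddles in each $\cM_C$ have a uniform negative bound. Every point lies in some $\cM_C$, so we also recover the fact that every critical point of $J$ is a global minimum or a strict saddle \cite{BH}.

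\end{document}
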